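\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\cD}}

\title{The optimal sample complexity of smooth boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

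\begin{document}
\maketitle

\begin{abstract}
Suppose a concept class can be learned to advantage $\gamma$ from $m$ samples over every $O(1/\eps)$-smooth distribution. Smooth boosting then learns it to error $\eps$ over the uniform distribution from $O(m\log(1/\eps)/(\eps\gamma^2))$ samples. We construct such a class for which every learner needs this many samples, even with unlimited time and full knowledge of the class. The previous lower bound, due to Blanc, Hayderi, Koch, and Tan, was $\Omega(m/(\gamma^2\log(1/\gamma)))$ and concerned constant $\eps$ only.

Our bound is tight in $m$, $\gamma$, and $\eps$ simultaneously. In particular, the factor $\log(1/\eps)$, which can always be removed when the weak learner is distribution-independent, is unavoidable when it only handles smooth distributions. The hard concepts come from the exceptional directions along which a Gaussian point cloud has a gap in its tail.
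\end{abstract}

\section{Introduction}

A boosting algorithm starts from a learner that beats random guessing by $\gamma$ and produces one whose error is any desired $\eps$~\cite{Sch90,Fre95}. It runs the weak learner on a sequence of reweighted distributions, each emphasizing the examples handled badly so far. The weak learner must therefore succeed on every reweighting that the booster might produce.

\paragraph{Smooth boosting.} A distribution is \emph{$\kappa$-smooth} if it gives no point more than $\kappa$ times its uniform weight. Smooth boosters~\cite{DW00,Ser03,BHK09} use only such distributions, and the best of them reach error $\eps$ with $\kappa=O(1/\eps)$. They ask much less of the weak learner, and they underlie results on malicious noise~\cite{Ser03}, privacy~\cite{BCS20}, and hardcore sets~\cite{Imp95,KS03}. We ask how much data this weaker assumption costs.

\section{This work}

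Suppose that the weak learner uses $m$ samples. The booster of Barak, Hardt, and Kale~\cite{BHK09} calls it $O(\log(1/\eps)/\gamma^2)$ times, and rejection sampling supplies each call from $O(m/\eps)$ fresh uniform examples. The total is
\begin{equation}\label{eq:rate}
O\Big(\frac{m\log(1/\eps)}{\eps\gamma^2}\Big).
\end{equation}
Blanc, Hayderi, Koch, and Tan~\cite{BHKT24} showed that this is nearly optimal for $\eps=0.01$. For $m\ge\mathrm{poly}(1/\gamma)$, they gave a class with an $m$-sample weak learner over $\kappa$-smooth distributions that takes
\begin{equation}\label{eq:bhkt}
\Omega\Big(\frac{m}{\kappa^7\gamma^2\log(1/\gamma)}\Big)
\end{equation}
samples to learn. To our knowledge this has not been improved. It leaves a logarithmic gap in $\gamma$ and does not address $\eps$.

One might expect \eqref{eq:rate} to be loose in $\eps$. The booster discards its data after each round, and similar factors of $\log(1/\eps)$ have been removed both from PAC learning~\cite{Han16} and from boosting over a base class of bounded VC dimension~\cite{LR22}.

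\subsection{First result: A tight bound in all three parameters}

We show that no algorithm improves on \eqref{eq:rate}.\medskip

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}\label{thm:main}
For every $\rho\ge1$ there is a constant $c=e^{-O(\rho)}$ such that for all $m\ge1/c$, $0<\gamma\le c$, and $0<\eps\le\frac14$, some concept class $\cC$ over a finite domain satisfies:
\begin{enumerate}
\item \textbf{Weak learning is easy:} An $m$-sample learner attains accuracy $\frac12+\gamma$ for every target in $\cC$ and every $(\rho/\eps)$-smooth distribution, except with probability at most $\min\{1/(3cm),\,3e^{-c\gamma\sqrt m}\}$.
\item \textbf{Strong learning is hard:} Learning $\cC$ to error $\eps$ over the uniform distribution, even with success probability $0.01$, takes at least
\[
c\cdot\frac{m\ln(1/\eps)}{\eps\gamma^2}\quad\text{samples.}
\]
\end{enumerate}
\end{theorem}
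\end{tcolorbox}\medskip

No relation among $m$, $\gamma$, and $\eps$ is assumed. Appendix~\ref{app:upper} verifies that \eqref{eq:rate} holds with no additional terms, even for weak learners that succeed only with probability $2/3$. The two bounds together give:

\begin{corollary}\label{cor:tight}
Fix $\rho\ge2$ and let $m,\gamma,\eps$ be as in Theorem~\ref{thm:main}. Among classes with an $m$-sample $\gamma$-advantage weak learner over $(\rho/\eps)$-smooth distributions, the worst-case sample complexity of learning to error $\eps$ over the uniform distribution is $\Theta\big(m\log(1/\eps)/(\eps\gamma^2)\big)$.
\end{corollary}

\paragraph{A second separation from distribution-independent boosting.} Theorem~\ref{thm:main} is a statement about a concept class, so it also binds learners that do not treat the weak learner as a black box. The corresponding statement for distribution-independent weak learners is false. Such a weak learner forces the class to have VC dimension $O(m/\gamma)$~\cite[Appendix~A]{BHKT24}, and then $O(m/(\eps\gamma))$ samples suffice~\cite{Han16}. The two settings were separated in their dependence on $\gamma$ by~\cite{BHKT24}. Theorem~\ref{thm:main} separates them in $\eps$ as well, already for constant $m$ and $\gamma$.

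\subsection{Second result: An explicit class}

The class in Theorem~\ref{thm:main} comes from the probabilistic method, and $c$ decays exponentially in $\rho$. Both drawbacks can be avoided if one gives up the factor $\log(1/\eps)$.\medskip

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}\label{thm:explicit}
For all $\rho\ge1$, $m\ge3$, $0<\gamma\le2^{-55}\rho^{-6}$, and $0<\eps\le\frac14$, an explicit class $\cC$ satisfies the following, with absolute implied constants.
\begin{enumerate}
\item An $m$-sample learner attains accuracy $\frac12+\gamma$ for every target in $\cC$ and every $(\rho/\eps)$-smooth distribution, except with probability at most $\min\{O(\rho^6/m),\,2e^{-\Omega(\gamma\sqrt m)}\}$.
\item Learning $\cC$ to error $\eps$ over the uniform distribution with success probability $0.01$ takes $\Omega(m/(\rho^4\eps\gamma^2))$ samples.
\end{enumerate}
\end{theorem}
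\end{tcolorbox}\medskip

At $\eps=0.01$ and $\kappa=100\rho$, this improves \eqref{eq:bhkt} to $\Omega(m/(\kappa^4\gamma^2))$. We leave open the optimal bound when $\rho=\kappa\eps$ is allowed to grow.

\subsection{Other related work}

The sample complexity of weak learning was studied by Goldman, Kearns, and Schapire~\cite{GKS90}. Larsen and Ritzert~\cite{LR22} proved a tight bound of $\Theta(d/(\eps\gamma^2))$ for boosting, where $d$ is the VC dimension of the weak \emph{hypotheses}. Da Cunha, Larsen, and Zou~\cite{dCLZ26} refined it using the $\gamma$-VC dimension. Their lower bounds do not supply a weak learner that uses few samples, which is the main difficulty here.

The paper~\cite{BHKT24} also shows that the size loss in the hardcore theorem is necessary. Kumar~\cite{Kum25} simplified and extended that result, which concerns circuit size rather than samples.

\section{Proof overview for Theorems~\ref{thm:main} and~\ref{thm:explicit}}

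\subsection{Weak learning by voting}

The weak learner of~\cite{BHKT24} computes a real-valued score and compares it with a threshold drawn from a range wide enough to cover the score's tails. This costs a factor $\sqrt{\log(1/\gamma)}$ in advantage. We instead let each example cast one vote on each point. Write $\ip fg=\E_{x\sim\cD}[f(x)g(x)]$ and $\|g\|_\cD^2=\ip gg$.

\begin{definition}[Voter]
Let $\theta,\Lambda>0$. A random function $v:\cX\to[-\frac12,\frac12]$ is a \emph{$(\theta,\Lambda)$-voter} for a target $f:\cX\to\{\pm1\}$ and a distribution $\cD$ if
\begin{enumerate}[label=(V\arabic*),leftmargin=*]
\item $\E\ip fv\ge\theta$;
\item $\E[\ip gv^2]\le\Lambda\theta^2\|g\|_\cD^2$ for every $g:\cX\to\R$;
\item $\cD(x)\le\Lambda\theta^2$ for every $x$.
\end{enumerate}
For odd $k$, the \emph{vote} of $v_1,\dots,v_k$ is the following hypothesis $h$. Draw independent signs $\sigma_i(x)$ with means $v_i(x)$, for all $i$ and $x$, and let $h(x)$ be the majority of $\sigma_1(x),\dots,\sigma_k(x)$.
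\end{definition}

\begin{lemma}[Voting gains a factor $\sqrt k$]\label{lem:vote}
Let $k\ge3$ be odd, $\gamma\le1/(24\Lambda)$, and $12\gamma\le\theta\sqrt k\le24\gamma$. The vote of $k$ independent copies of a $(\theta,\Lambda)$-voter has accuracy at least $\frac12+\gamma$ over $\cD$, except with probability at most $\min\{864\Lambda/k,\,2e^{-\gamma\sqrt k/108}\}$.
\end{lemma}

For a halfspace in $\R^d$, a labeled example $(x',\ell)$ suggests the voter $x\mapsto\ell\,(x'\cdot x)$, suitably scaled. This is the averaging rule that Servedio~\cite{Ser03} used as a weak learner. On a union of mutually unbiased bases~\cite{WF89}, distinct points have inner product $O(1/\sqrt d)$. The rule can then be scaled up by about $\sqrt d$ and remain bounded, which gives $\theta\approx1/\sqrt d$. Taking $d\approx m/\gamma^2$ and padding the domain proves Theorem~\ref{thm:explicit}.

\subsection{Gaining the factor $\log(1/\eps)$}

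Let $L\approx\ln(1/\eps)$. Our concepts will be sets of density about $\eps$, so that a label carries about $\eps L$ nats of information. We therefore want $e^d$ well-separated concepts with $d\approx mL^2/\gamma^2$. By Lemma~\ref{lem:vote}, this calls for a voter with $\theta\approx L/\sqrt d$, which is $L$ times stronger than the one above.

\paragraph{A first attempt.} Consider the caps $\{x:w\cdot x\ge\sqrt{2L}\}$ in Gaussian space, for unit vectors $w$. Two points of a cap have inner product $2L\pm O(\sqrt d)$, while two typical points have inner product $\pm O(\sqrt d)$. This is the ratio we want. However, a smooth distribution can place all its negative examples within $O(1/\sqrt L)$ of the boundary, and this reduces the signal from $2L$ to $O(1)$.

\paragraph{Directions with a gap.} We replace Gaussian space by a cloud of $N=ne^L$ Gaussian points. A finite cloud has exceptional directions along which it looks far from Gaussian, as is known from the study of projection pursuit~\cite{DF84,BKN18,MZ22}. We use directions in which $n$ points lie at height $(1+\Theta(\delta))\sqrt{2L}$, well above their natural height.

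A fixed direction has this property with probability $e^{-O(\delta nL)}$. For the voter to work, averages of $n/\rho$ positive points must stay close to the line spanned by $w$, and this forces $d\lesssim\delta nL/\rho$. So we can only count on a probability of $e^{-O(\rho d)}$, too small for a packing of the sphere at constant scale. But directions at distance about $\sqrt\delta$ already give very different concepts, and there are $\delta^{-\Omega(d)}$ of those. With $\delta=e^{-\Theta(\rho)}$, exponentially many directions survive.

\section{Preliminaries}

\paragraph{Learning.} Domains $\cX$ are finite, and $\cD$ is $\kappa$-smooth if $\cD(x)\le\kappa/|\cX|$ for all $x$. A learner knows $\cC\subseteq\{\pm1\}^\cX$ but neither the target $f\in\cC$ nor $\cD$. It receives independent examples $(x,f(x))$ with $x\sim\cD$, may toss coins, and outputs any $h:\cX\to\{\pm1\}$. Accuracy at least $\frac12+\gamma$ is equivalent to $\ip fh\ge2\gamma$. A \emph{$\gamma$-advantage weak learner over $\kappa$-smooth distributions} achieves this with probability at least $2/3$ for every $f\in\cC$ and every $\kappa$-smooth $\cD$. We write $s_+=\max\{s,0\}$ and set $\sign(0)=1$. Unsubscripted vector norms are Euclidean.

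\paragraph{Standard tools.} Besides the Chernoff and Hoeffding bounds, we use the following.

\begin{fact}[Freedman's inequality~\cite{Fre75}]\label{fact:freedman}
If martingale differences $X_i$ satisfy $|X_i|\le a$ and their conditional variances always sum to at most $V$, then $\Pr[\sum_iX_i\le-s]\le\exp(-s^2/(2V+2as/3))$ for $s>0$.
\end{fact}

\begin{fact}[Gaussian concentration {\cite[Theorem~5.6]{BLM13}}]\label{fact:gauss}
If $x$ is a standard Gaussian vector and $F$ is $\sigma$-Lipschitz, then $\Pr[F(x)-\E F\ge s]\le e^{-s^2/(2\sigma^2)}$ for $s>0$.
\end{fact}

\begin{fact}[{\cite[Theorem~II.13]{DS01}}]\label{fact:op}
If $n\le d$, an $n\times d$ matrix of independent standard Gaussians has operator norm at most $3\sqrt d$, except with probability at most $e^{-d/2}$.
\end{fact}

\begin{fact}[Nets]\label{fact:net}
The unit ball of any norm on $\R^n$ contains an $\eta$-net, in that norm, of size at most $(1+2/\eta)^n$. If $\cN$ is a $\frac14$-net of the Euclidean unit ball, then $\|H\|_\op\le2\max_{u,v\in\cN}u^\top Hv$ for every $H\in\R^{n\times n}$.
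\end{fact}

\begin{fact}[Fano's inequality]\label{fact:fano}
If $f$ is uniform in $\cC$, no procedure recovers $f$ from an observation $S$ with probability above $(I(f;S)+\ln2)/\ln|\cC|$, where information is measured in nats.
\end{fact}

\section{Weak learning by voting: Proof of Lemma~\ref{lem:vote}}

Let $M(s_1,\dots,s_k)$ be the expected majority of independent signs with means $s_1,\dots,s_k$. It is multilinear, and $\partial_iM$ is the probability that the other $k-1$ signs sum to zero.

\begin{claim}\label{claim:maj}
Let $k\ge3$ be odd.
\begin{enumerate}[label=(\alph*)]
\item On $[-\frac12,\frac12]^k$ we have $0\le\partial_iM\le2/\sqrt k$.
\item There is an $a\ge\sqrt{k/2}$ with $|M(s,\dots,s)-as|\le\frac12a\sqrt k\,s^2$ for all $|s|\le1$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) For $|\omega|\le\pi/2$, a sign $\sigma$ with mean in $[-\frac12,\frac12]$ has $|\E e^{\mathrm i\omega\sigma}|^2\le1-\frac34\sin^2\omega\le e^{-3\omega^2/\pi^2}$. A sum of $k-1$ signs is even, so Fourier inversion and $\frac32(k-1)\ge k$ give
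\[
\partial_iM\le\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-k\omega^2/\pi^2}\,d\omega\le\sqrt{\pi/k}.
\]
(b) The function $s\mapsto M(s,\dots,s)$ vanishes at $0$ and has derivative $a(1-s^2)^{(k-1)/2}$, where $a=k\binom{k-1}{(k-1)/2}2^{-(k-1)}$. The bound $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ gives $a\ge\sqrt{k/2}$. Now integrate the inequality $0\le1-(1-s^2)^{(k-1)/2}\le\min\{1,ks^2\}\le\sqrt k\,|s|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Put $\eta=\theta\sqrt k/12\ge\gamma$, and note that $\Lambda\theta\sqrt k\le1$. Let $\bar v=\E v$ and
\[
Z=\E\big[\ip fh\mid v_1,\dots,v_k\big]=\ip f{M(v_1,\dots,v_k)}.
\]

\emph{The mean.} By Jensen's inequality and (V2), $\|\bar v\|_\cD^4=(\E\ip{\bar v}v)^2\le\Lambda\theta^2\|\bar v\|_\cD^2$, so $\|\bar v\|_\cD^2\le\Lambda\theta^2$. Multilinearity, Claim~\ref{claim:maj}(b), and (V1) give
\[
\E Z=\ip f{M(\bar v,\dots,\bar v)}\ge a\big(\theta-\tfrac12\sqrt k\,\Lambda\theta^2\big)\ge\frac{a\theta}2\ge4\eta.
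\]

\emph{The randomness of the voters.} Reveal $v_1,\dots,v_k$ in order. The $i$th difference of the Doob martingale of $Z$ is $\ip{g_i}{v_i-\bar v}$, where
\[
g_i=f\cdot(\partial_iM)(v_1,\dots,v_{i-1},\bar v,\dots,\bar v).
\]
This function is determined by the past, and $|g_i|\le2/\sqrt k$ by Claim~\ref{claim:maj}(a). So each difference is at most $2/\sqrt k$ in absolute value, and by (V2) its conditional variance is at most $4\Lambda\theta^2/k$. Chebyshev's inequality bounds $\Pr[Z<3\eta]$ by $4\Lambda\theta^2/\eta^2=576\Lambda/k$. Since $\Lambda\theta\le1$, Fact~\ref{fact:freedman} also bounds it by
\[
\exp\Big(-\frac{\eta^2}{8\Lambda\theta^2+\theta/9}\Big)\le\exp\Big(-\frac{\eta^2}{9\theta}\Big)\le e^{-\gamma\sqrt k/108}.
\]

\emph{The randomness of the signs.} Given the voters, the values $h(x)$ are independent. By (V3), $\sum_x\cD(x)^2\le\Lambda\theta^2$, so Hoeffding's inequality gives
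\[
\Pr[\ip fh<Z-\eta]\le e^{-\eta^2/(2\Lambda\theta^2)}=e^{-k/(288\Lambda)}\le\min\{288\Lambda/k,\ e^{-\gamma k/12}\}.
\]
Outside the two bad events, $\ip fh\ge2\eta\ge2\gamma$.
\end{proof}

\section{Halfspaces on mutually unbiased bases: Proof of Theorem~\ref{thm:explicit}}

\subsection{The class}

Let $k$ be the largest odd integer at most $m$. Put $R=8\rho$ and $\Lambda=2^{32}R^6$, so that $\gamma\le1/(24\Lambda)$. By Bertrand's postulate there is a prime $p\in[p_0,4p_0]$, where $p_0=k/(24\cdot2^{17}R^2\gamma)^2\ge2^{15}R^3$. With $\theta=2^{-17}R^{-2}p^{-1/2}$ we have
\[
12\gamma\le\theta\sqrt k\le24\gamma\qquad\text{and}\qquad\Lambda\theta^2=\frac{R^2}{4p}.
\]

Identify $\mathbb C^p$ with $\R^{2p}$. The \emph{core} $\cX_0$ consists of the $N_0=2p^2$ unit vectors
\[
\frac{\zeta}{\sqrt p}\big(e^{2\pi\mathrm i(as^2+bs)/p}\big)_{s\in\mathbb F_p},\qquad a,b\in\mathbb F_p,\quad\zeta\in\{1,\mathrm i\}.
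\]
For each fixed $a$ they form an orthonormal basis of $\R^{2p}$. Hence their Gram matrix $\Gamma$ has eigenvalues $0$ and $p$, and $\|\Gamma-I\|_\op\le p$. A quadratic Gauss sum has modulus $\sqrt p$, so $|x\cdot x'|\le p^{-1/2}$ for distinct $x,x'\in\cX_0$.

Add a set $\cX_1$ of dummy points to obtain a domain of size $N=\lfloor N_0/(4\eps)\rfloor\ge N_0/(8\eps)$. Every $(\rho/\eps)$-smooth distribution then has $\cD(x)\le R/N_0$. For $w\in\R^{2p}$, let $f_w(x)=\sign(w\cdot x)$ on $\cX_0$ and $f_w=-1$ on $\cX_1$.

Call $w$ \emph{regular} if $\|w\|^2\le8p$ and at most $N_0/(4R)$ core points have $|w\cdot x|\le1/(16R)$. By Markov's inequality, a standard Gaussian $w$ violates each condition with probability at most $\frac14$. Let $\cC=\{f_w:w\text{ is regular}\}$.

\subsection{The weak learner}

An example $(x',\ell)$ defines a function with values in $[-\frac12,\frac12]$:
\[
v(x)=\begin{cases}
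\frac{\sqrt p}2\,\ell\,(x'\cdot x)&\text{if }x,x'\in\cX_0\text{ and }x\ne x',\\
-4\theta&\text{if }x\in\cX_1,\\
0&\text{otherwise.}
\end{cases}
\]
The learner outputs the vote of its first $k$ examples. The first part of Theorem~\ref{thm:explicit} follows from Lemma~\ref{lem:vote} and the next claim.

\begin{claim}
If $w$ is regular and $\cD$ is $(\rho/\eps)$-smooth, then $v$ is a $(\theta,\Lambda)$-voter for $f_w$ and $\cD$.
\end{claim}

\begin{proof}
Let $\Delta=\sum_{x\in\cX_0}\cD(x)f_w(x)\,x$. Then
\[
\E\ip{f_w}v=\frac{\sqrt p}2\|\Delta\|^2+4\theta\,\cD(\cX_1)-\frac{\sqrt p}2\sum_{x\in\cX_0}\cD(x)^2.
\]
The subtracted term is at most $R/(4p^{3/2})\le\theta$. If $\cD(\cX_1)\ge\frac12$, the second term is at least $2\theta$. Otherwise the core points with $|w\cdot x|>1/(16R)$ have mass at least $\frac14$, so $w\cdot\Delta\ge1/(64R)$. Then $\|\Delta\|^2\ge2^{-15}R^{-2}/p$, and the first term is at least $2\theta$. This proves (V1).

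For (V2), let $y=(\cD(x)g(x))_{x\in\cX_0}$, so that $\|y\|^2\le(R/N_0)\|g\|_\cD^2$. The contribution of $\cX_0$ to $\ip gv$ has second moment
\[
\frac p4\sum_{x'\in\cX_0}\cD(x')\big((\Gamma-I)y\big)_{x'}^2\le\frac p4\cdot\frac R{N_0}\cdot p^2\|y\|^2\le\frac{R^2}{16p}\|g\|_\cD^2.
\]
The contribution of $\cX_1$ has absolute value at most $4\theta\|g\|_\cD\le\frac R{4\sqrt p}\|g\|_\cD$. The triangle inequality in $L^2$ gives (V2). Finally, $R/N_0\le R^2/(4p)$ gives (V3).
\end{proof}

\subsection{The lower bound}

We count hypotheses, as in~\cite{BI91,BHKT24}. Fix $h$ and let $w$ be standard Gaussian. Let $S_a$ be the sum of $h(x)f_w(x)$ over the $a$th basis. It is a sum of $2p$ independent uniform signs. If $h$ has error at most $\eps$, it errs on at most $N_0/4$ points, and so $S=\frac1p\sum_aS_a\ge p$. By convexity, $\E e^{S/2}\le\cosh(1/2)^{2p}\le e^{p/4}$. Thus $h$ has error at most $\eps$ with probability at most $e^{-p/4}$, or at most $2e^{-p/4}$ once we condition on $w$ being regular.

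Draw the target from this conditional distribution and consider a $q$-sample learner. Its coins and its unlabeled points are independent of the target. Once they are fixed, it has at most $2^Q$ possible outputs, where $Q$ counts the samples in the core. Its success probability is therefore at most
\[
2e^{-p/4}\,\E2^Q=2e^{-p/4}(1+N_0/N)^q\le2e^{8\eps q-p/4}.
\]
This is below $0.01$ unless $q\ge p/(64\eps)=\Omega(m/(\rho^4\eps\gamma^2))$.\qed

\section{Gaps in a Gaussian point cloud}\label{sec:cloud}

\subsection{Parameters and good pairs}

Put $R=16\rho$, $\delta=e^{-300R}$, and $\Lambda=3R/\delta^2$. Throughout this section we assume
\begin{equation}\label{eq:assume}
m\ge12,\qquad\gamma\le1/(24\Lambda),\qquad\ln(1/\eps)\ge2\delta^{-5}.
\end{equation}
Let $k$ be the largest odd integer at most $m/3$, and set
\[
r=\Big\lfloor\frac1{3\eps}\Big\rfloor,\quad L=\ln r,\quad n=\Big\lfloor\frac{\delta^2Lk}{144\gamma^2}\Big\rfloor,\quad N=rn,\quad d=\Big\lfloor\frac{\delta nL}{5R}\Big\rfloor,\quad B=\sqrt{nL},\quad\theta=\frac{\delta L}B.
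\]
From \eqref{eq:assume} we get $12\gamma\le\theta\sqrt k\le24\gamma$ and
\begin{equation}\label{eq:params}
3\eps\le\frac1r\le4\eps,\qquad L\ge\tfrac12\ln(1/\eps)\ge\delta^{-5},\qquad6L\le B\le n\le d,\qquad5Rd\le\delta nL\le6Rd.
\end{equation}
We use $L\ge\delta^{-5}$ and $R\le\delta^{-1/2}$ freely to absorb lower-order terms. Define positive numbers $\tau,b,t_0,t_1$ by
\[
\tau=2L(1+13\delta),\qquad b=2L(1+16\delta),\qquad t_0^2=2L(1+20\delta),\qquad t_1^2=2L(1+21\delta).
\]
All four right-hand sides are at most $3L-1$.

Our domain is $[N]$. Draw independent standard Gaussian vectors $x_1,\dots,x_N\in\R^{d+1}$. Let $\phi(s)=\max\{-B,\min\{B,s\}\}$, and define the kernel
\[
K_{ij}=\phi(x_i\cdot x_j)\quad(i\ne j),\qquad K_{ii}=0.
\]
For $A\subseteq[N]$ of size $n$ and $u\in\R^A$, write $K_u(j)=\sum_{i\in A}u_iK_{ij}$, and let
\[
U=\{u\in\R^A:\|u\|_1\le1,\ \|u\|^2\le R/n\}.
\]

\begin{definition}[Good pair]
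Let $w\in\R^{d+1}$ be a unit vector, and write $x_i=z_iw+y_i$ with $y_i\perp w$. For $|A|=n$, the pair $(w,A)$ is \emph{good} if
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $z_i\in[t_0,t_1]$ for all $i\in A$;
\item at most $n$ indices $j\notin A$ have $z_j\ge t_0$;
\item the matrix $Y$ with rows $(y_i)_{i\in A}$ has $\|Y\|_\op\le3\sqrt d$;
\item some $J\in\R^{A\times A}$ with all entries in $[2L(1+19\delta),3L]$ satisfies $\|K_{A\times A}-J\|_\op\le n\sqrt L$;
\item $\sum_{j\notin A}(K_u(j)^2-\tau^2)_+\le nL^{3/2}$ for all $u\in U$.
\end{enumerate}
\end{definition}

Informally, (G4) and (G5) say that every well-spread weighting of $A$ scores most of $A$ above $b$ and almost everything else below $b$.

\subsection{A planted pair is likely to be good}

\begin{lemma}\label{lem:planted}
Fix $(w,A)$ and condition on any values $(z_i)_{i\in A}$ satisfying (G1). Then $(w,A)$ is good with probability at least $\frac12$.
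\end{lemma}

\begin{proof}
Identify $w^\perp$ with $\R^d$. Under the conditioning, $Y$ is an $n\times d$ standard Gaussian matrix, and the $x_j$ with $j\notin A$ are independent standard Gaussians, independent of $Y$.

\emph{Conditions (G2) and (G3).} The expected number of indices counted in (G2) is at most $Ne^{-t_0^2/2}=ne^{-20\delta L}$. So (G2) fails with probability at most $e^{-20\delta L}$. By Fact~\ref{fact:op}, (G3) fails with probability at most $e^{-d/2}$.

\emph{Condition (G4).} Write $K_{A\times A}=\cK(Y)$, where $\cK(Y)_{ij}=\phi(z_iz_j+y_i\cdot y_j)$ off the diagonal. Suppose $Y$ and $Y'$ both have operator norm at most $3\sqrt d$. Since $\phi$ is nondecreasing and $1$-Lipschitz, there are $s_{ij}\in[0,1]$, with $s_{ii}=0$, such that
\[
\cK(Y)_{ij}-\cK(Y')_{ij}=s_{ij}\big((y_i-y_i')\cdot y_j+y_i'\cdot(y_j-y_j')\big).
\]
For $\|u\|,\|v\|\le1$ it follows that
\begin{align*}
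|u^\top(\cK(Y)-\cK(Y'))v|&\le\sum_i|u_i|\,\|y_i-y_i'\|\,\Big\|\sum_jv_js_{ij}y_j\Big\|+\sum_j|v_j|\,\|y_j-y_j'\|\,\Big\|\sum_iu_is_{ij}y_i'\Big\|\\
&\le6\sqrt d\,\|Y-Y'\|_F.
\end{align*}
Let $\Pi$ be the nearest-point projection, in Frobenius norm, onto the convex set $\{\|Y\|_\op\le3\sqrt d\}$. It is $1$-Lipschitz, so $Y\mapsto u^\top\cK(\Pi Y)v$ is $6\sqrt d$-Lipschitz everywhere. Put $J_0=\E\,\cK(\Pi Y)$. Apply Fact~\ref{fact:gauss} with $s=24\sqrt{nd}$ to each pair $u,v$ from a $\frac14$-net. By Fact~\ref{fact:net},
\begin{equation}\label{eq:opdev}
\|\cK(\Pi Y)-J_0\|_\op\le48\sqrt{nd}
\end{equation}
except with probability at most $81^ne^{-8n}\le e^{-3n}$.

It remains to locate the entries of $J_0$. For $i\ne j$, the variable $y_i\cdot y_j$ is symmetric with variance $d$. As $\phi$ is odd,
\[
\E\,\cK(Y)_{ij}=\int_0^{z_iz_j}\Pr\big[|s+y_i\cdot y_j|<B\big]\,ds.
\]
Here $z_iz_j\le3L\le B/2$, so by Chebyshev's inequality the integrand is at least $1-4d/B^2\ge1-\delta/20$. Hence $\E\,\cK(Y)_{ij}\in[2L(1+19.5\delta),t_1^2]$. Replacing $Y$ by $\Pi Y$ changes this expectation by at most $2Be^{-d/2}\le1$. So the off-diagonal entries of $J_0$ lie in $[2L(1+19\delta),3L]$, and its diagonal is zero. Take $J=J_0+3L\cdot I$. Since $48\sqrt{nd}+3L\le n\sqrt L$, condition (G3) and \eqref{eq:opdev} together imply (G4).

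\emph{Condition (G5).} Condition further on any $Y$ satisfying (G3). We first reduce to finitely many $u$. The set $U$ is the unit ball of a norm, so it has a $\frac\delta2$-net $\cN_0$ in that norm of size at most $(5/\delta)^n$. Comparing support functions in $U\subseteq\cN_0+\frac\delta2U$ shows that $U$ lies in the convex hull of
\[
\cN=(1-\tfrac\delta2)^{-1}\cN_0\subseteq(1+\delta)U.
\]
The left side of (G5) is convex in $u$, so it suffices to bound it on $\cN$.

Fix $u\in\cN$ and let $F(x)=\sum_{i\in A}u_i\phi(x_i\cdot x)$, so that $K_u(j)=F(x_j)$ for $j\notin A$. For any $x,x'$ there are $s_i\in[0,1]$ with $F(x)-F(x')=(\sum_iu_is_ix_i)\cdot(x-x')$. Splitting along $w$ and $w^\perp$, and using (G1), (G3), and \eqref{eq:params},
\[
\Big\|\sum_iu_is_ix_i\Big\|^2\le(1+\delta)^2\Big(t_1^2+\frac{9dR}n\Big)\le(1+\delta)^2\cdot2L(1+22\delta)\le\sigma^2,
\]
where $\sigma=(1+13\delta)\sqrt{2L}$. Thus $F$ is $\sigma$-Lipschitz. It is odd, so it has mean zero. Since $\tau^2/(2\sigma^2)=L$, Fact~\ref{fact:gauss} shows that $T_j=(F(x_j)^2-\tau^2)_+$ satisfies
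\[
\Pr[T_j>s]\le2e^{-L}e^{-s/(2\sigma^2)}\qquad\text{for all }s\ge0.
\]
Integrating gives $\E e^{T_j/(4\sigma^2)}\le1+2e^{-L}$. The $T_j$ are independent, $Ne^{-L}=n$, and $\sigma^2\le3L$. Therefore
\[
\Pr\Big[\sum_{j\notin A}T_j>nL^{3/2}\Big]\le\exp\big(2n-n\sqrt L/12\big).
\]
After a union bound over $\cN$, (G5) fails with probability at most $e^{-3n}$.

The total failure probability is at most $e^{-20\delta L}+e^{-d/2}+2e^{-3n}\le\frac12$.
\end{proof}

\subsection{Many directions have a gap}

\begin{lemma}\label{lem:many}
For some choice of $x_1,\dots,x_N$ there are at least $e^d$ sets $A$, each belonging to a good pair, such that any two share fewer than $n/2$ elements.
\end{lemma}

\begin{proof}
Fix a unit vector $w$. Since $t_1-t_0\ge\delta\sqrt{L/3}\ge\sqrt{2\pi}$, a standard Gaussian lands in $[t_0,t_1]$ with probability at least $e^{-t_1^2/2}=e^{-(1+21\delta)L}$. By Lemma~\ref{lem:planted} and $\binom Nn\ge e^{nL}$, the expected number of sets $A$ for which $(w,A)$ is good is at least $\frac12e^{-21\delta nL}$.

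This number never exceeds $4^n$. Indeed, if one good pair $(w,A)$ exists, then at most $2n$ indices have $z_i\ge t_0$, and every set that is good for $w$ consists of such indices. Hence
\[
\Pr[w\text{ belongs to a good pair}]\ge\tfrac12\cdot4^{-n}e^{-21\delta nL}\ge e^{-22\delta nL}\ge e^{-132Rd}.
\]

By a volume comparison, a maximal $3\sqrt\delta$-separated subset of the unit ball of $\R^d$ has at least $(3\sqrt\delta)^{-d}\ge e^{149Rd}$ points. Lift it to the upper unit hemisphere of $\R^{d+1}$, which does not decrease distances. In expectation at least $e^{17Rd}\ge e^d$ of these directions belong to good pairs. Fix a cloud with at least this many, and choose a good pair $(w,A_w)$ for each such direction.

Suppose that $|A_w\cap A_{w'}|\ge n/2$, and let $\bar x$ be the average of $x_i$ over the intersection. By (G1), $w\cdot\bar x\ge\sqrt{2L}$. By (G3), the component of $\bar x$ orthogonal to $w$ has squared norm at most $18d/n\le2\delta L$. So the angle between $\bar x$ and $w$ is at most $\sqrt\delta$. The same holds for $w'$. Thus $\|w-w'\|\le2\sqrt\delta$, which forces $w=w'$.
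\end{proof}

\subsection{Positive examples are voters}

Let $f_A$ be $+1$ on $A$ and $-1$ elsewhere. For $i\in[N]$ define
\[
v_i(j)=\frac{K_{ij}-b}{4B}\in[-\tfrac12,\tfrac12].
\]
This function depends on the cloud but not on $w$ or $A$.

\begin{lemma}\label{lem:voter}
Let $(w,A)$ be good, let $\cD$ be $(\rho/\eps)$-smooth with $\cD(A)\ge\frac14$, and let $P$ be $\cD$ conditioned on $A$. Then $v_i$ with $i\sim P$ is a $(\theta,\Lambda)$-voter for $f_A$ and $\cD$.
\end{lemma}

\begin{proof}
By \eqref{eq:params}, $\cD(j)\le\rho/(\eps rn)\le R/(4n)$. This gives (V3), because $\Lambda\theta^2=3RL/n$. It also gives $P(i)\le R/n$, and hence $P\in U$.

For $u\in U$ define the error term
\[
\xi_u(j)=\begin{cases}\big|K_u(j)-\sum_{i\in A}u_iJ_{ij}\big|&\text{if }j\in A,\\(|K_u(j)|-\tau)_+&\text{if }j\notin A.\end{cases}
\]
By (G4), $\sum_{j\in A}\xi_u(j)^2\le RnL$. By (G5) and $(|s|-\tau)_+^2\le(s^2-\tau^2)_+$, we have $\sum_{j\notin A}\xi_u(j)^2\le nL^{3/2}$. Therefore
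\begin{equation}\label{eq:xi}
\|\xi_u\|_\cD^2\le\frac R4\big(RL+L^{3/2}\big)\le\delta^2L^2.
\end{equation}

\emph{Condition (V1).} For $j\in A$ we have $\sum_iP(i)J_{ij}\ge b+6\delta L$, while $\tau=b-6\delta L$. So every $j\in[N]$ satisfies $f_A(j)(K_P(j)-b)\ge6\delta L-\xi_P(j)$. By \eqref{eq:xi},
\[
\E_{i\sim P}\ip{f_A}{v_i}=\frac{\ip{f_A}{K_P-b}}{4B}\ge\frac{5\delta L}{4B}\ge\theta.
\]

\emph{Condition (V2).} For $u\in U$ we have $|K_u|\le3L+\xi_u$ pointwise, so $\|K_u\|_\cD\le4L$. Fix $g$, and put $a_i=\sum_j\cD(j)g(j)K_{ij}$ for $i\in A$. Every $u$ with $\|u\|=n^{-1/2}$ lies in $U$, and so satisfies $u\cdot a=\ip g{K_u}\le4L\|g\|_\cD$. Hence $\|a\|^2\le16nL^2\|g\|_\cD^2$, and $\E_{i\sim P}[a_i^2]\le16RL^2\|g\|_\cD^2$. It follows that
\[
\E_{i\sim P}\big[\ip g{v_i}^2\big]\le\frac{2\,\E_{i\sim P}[a_i^2]+2b^2\|g\|_\cD^2}{16B^2}\le\frac{3RL^2}{B^2}\|g\|_\cD^2=\Lambda\theta^2\|g\|_\cD^2.\qedhere
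\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Keep the parameters of Section~\ref{sec:cloud}, and take $c=e^{-C\rho}$ for a sufficiently large absolute constant $C$. If $\ln(1/\eps)<2\delta^{-5}=e^{O(\rho)}$, the theorem follows from Theorem~\ref{thm:explicit} by absorbing $\ln(1/\eps)$ into $c$. We may therefore assume \eqref{eq:assume}. Fix the cloud of Lemma~\ref{lem:many}, and let $\cC$ consist of the functions $f_A$ for the sets that it provides.

\paragraph{The weak learner.} If fewer than $m/3$ of its examples are positive, the learner outputs the constant $-1$. Otherwise it outputs the vote of $v_{i_1},\dots,v_{i_k}$, where $i_1,\dots,i_k$ are its first $k$ positive examples.

The constant hypothesis has accuracy at least $\frac7{12}\ge\frac12+\gamma$ whenever $\cD(A)\le\frac5{12}$. Given any label sequence that leads to the second branch, $i_1,\dots,i_k$ are independent draws from $P$. So Lemmas~\ref{lem:vote} and~\ref{lem:voter} apply to that branch whenever $\cD(A)\ge\frac14$. By Hoeffding's inequality, the learner takes a branch whose condition on $\cD(A)$ fails with probability at most $e^{-m/72}$. Its total failure probability is thus at most
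\[
e^{-m/72}+\min\{864\Lambda/k,\ 2e^{-\gamma\sqrt k/108}\}\le\min\{1/(3cm),\ 3e^{-c\gamma\sqrt m}\},
\]
where we used $k\ge m/6$.

\paragraph{The lower bound.} Distinct concepts disagree on more than $n$ points, which is more than a $1/r\ge3\eps$ fraction of the domain. A hypothesis with error at most $\eps$ therefore determines the target.

Let $f$ be uniform in $\cC$, and let $S$ consist of $q$ uniform labeled examples. The unlabeled points are independent of $f$. Each label is positive with probability exactly $1/r$, so its entropy is at most $\ln(er)/r\le2L/r$. Hence $I(f;S)\le2qL/r$. By Fact~\ref{fact:fano}, the learner succeeds with probability at most $(2qL/r+\ln2)/d$. Since $d\ge200$, success probability $0.01$ requires
\[
q\ge\frac{rd}{400L}\ge\frac{\delta rn}{2400R}=\Omega\Big(\frac{\delta^3}R\cdot\frac{m\ln(1/\eps)}{\eps\gamma^2}\Big),
\]
by \eqref{eq:params} and the definition of $n$. As $\delta^3/R=e^{-O(\rho)}$, the theorem follows.\qed

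\appendix

\section{The matching upper bound}\label{app:upper}

The next claim completes the proof of Corollary~\ref{cor:tight}. It is essentially known: the round count is that of~\cite{BHK09}, the capped weights are those of~\cite{DW00,Ser03}, and the moving threshold follows~\cite{Hol05}. We give a proof because testing each weak hypothesis would cost more than \eqref{eq:rate} allows when $m\ll1/\gamma^2$. We avoid the tests by enumeration, so the learner is not time-efficient.

\begin{claim}
Let $\gamma\le\frac12$ and $\eps\le\frac14$. If $\cC$ has an $m$-sample $\gamma$-advantage weak learner over $(2/\eps)$-smooth distributions, then $O(m\log(1/\eps)/(\eps\gamma^2))$ uniform examples suffice to learn it to error $\eps$ with probability $0.99$.
\end{claim}

\begin{proof}
Put $\alpha=\eps/2$ and $\beta(z)=\min\{1,e^{-z}\}$. A state consists of a function $G:\cX\to\mathbb Z$ and a number $s$, initially $G=0$ and $s=\ln(1/\alpha)$. Write $z(x)=\gamma f(x)G(x)+s$ and $\mu=\E_x\beta(z(x))$, with $x$ uniform.

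In each round, draw $\lceil8m/\alpha\rceil$ fresh examples and keep each with probability $\beta(z(x))$. Run the weak learner on the first $m$ survivors to obtain $h$, taking $h=1$ if there are too few. An idealized booster then makes one of three moves:
\begin{itemize}
\item If $\mu<\alpha$, it \emph{shifts}, decreasing $s$ by $\frac1{10}$.
\item If $\mu\ge\alpha$ and $\E_x[\beta(z)fh]\ge2\gamma\mu$, it \emph{adds} $h$ to $G$.
\item Otherwise it does nothing.
\end{itemize}
When $\mu\ge\alpha$, the survivors follow a $(2/\eps)$-smooth distribution, and by Chebyshev's inequality there are at least $m$ of them with probability at least $\frac56$. So, given the past, each round shifts or adds with probability at least $\frac56\cdot\frac23>\frac12$.

Let $\psi(z)=e^{-z}$ for $z\ge0$ and $\psi(z)=1-z$ otherwise, so that $\psi'=-\beta$. Consider the potential
\[
\Psi=\E_x\psi(z(x))+\tfrac65\alpha s,
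\]
which starts at $O(\alpha\log(1/\eps))$. A shift changes $\Psi$ by at most $\frac1{10}(e^{1/10}-\frac65)\alpha\le-\gamma^2\alpha/30$. For $|y|\le\frac12$ we have $\psi(z+y)\le\psi(z)+(y^2-y)\beta(z)$, so an addition changes $\Psi$ by at most $-\gamma^2\mu\le-\gamma^2\alpha$. After $T=O(\log(1/\eps)/\gamma^2)$ rounds we therefore have $\Psi\le0$ with probability at least $0.995$. In that case $\sign(G)$ has error at most $\frac65\alpha=0.6\eps$, since otherwise $\Psi\ge\frac65\alpha(\psi(s)+s)>0$.

The actual learner does not know which move to make. It runs all $3^T$ sequences of moves on the same $T$ batches, and one of these runs is the idealized one. It then returns the candidate $\sign(G)$ with the fewest mistakes on $O(T/\eps)$ fresh examples. By the multiplicative Chernoff bound and a union bound, with probability at least $0.995$ every candidate of error above $\eps$ has empirical error above $0.8\eps$, and every candidate of error at most $0.6\eps$ has empirical error at most $0.8\eps$. The total number of examples is $O(mT/\eps)$.
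\end{proof}

\end{document}
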